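# Exact replanning on grids in cube-root time per move for real-time situated agents

Claude

*Autonomous unpublished manuscript*

**Abstract** Agents in partially known terrain can use incremental heuristic search to follow complete shortest paths, or real-time heuristic search to bound their search time per move. In this article, we ask for the smallest time limit per move that still lets an agent follow complete shortest paths. We consider four-neighbor grids with $n$ cells whose finite action costs are positive integers that sum to at most $U$, where $n\le U\le n^{O(1)}$, and whose map changes only next to the agent. We develop Zipper search, a deterministic method that needs time $\tilde O(\min(U^{1/3},n^{1/2}))$ for every single move. This is $\tilde O(n^{1/3})$ on unit-cost grids with arbitrary blocked cells. It needs near-linear preprocessing for a given initial map and none in initially unknown terrain. We then show that the exponent is optimal under the online matrix-vector conjecture, both in static terrain with nonuniform costs and in unit-cost terrain whose cells can become blocked. Both lower bounds give the agent an initial map. Optimality in static unit-cost terrain remains open.

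**Keywords** Time constraints · Agents · Incremental search · Real-time search · Planar graphs

## 1 Introduction

A character in a computer game is sent to a destination across terrain that it knows only in part. It plans a shortest path on its current map, takes a step, corrects the map with what it now sees, and plans again. It moves smoothly only if each of these searches finishes in time, so a small average search time is not enough.

Koenig and Sun [15] compared the two established approaches to this problem. Incremental heuristic search, represented by D* Lite [14], finds complete shortest paths, but one search can expand a constant fraction of all cells. Real-time heuristic search, represented by LSS-LRTA*, can meet very small time limits, but its trajectories can be far longer. In their mazes, the choice came down to a threshold: D* Lite was preferable whenever the time limit allowed it to finish. They measured this threshold for one implementation. We ask how small it can be made by any search method.

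Consider a grid with $n$ cells whose finite action costs sum to at most $U$, and let

$$B=\min(U^{1/3},\,n^{1/2}).$$

We first develop Zipper search, which follows complete shortest paths and needs time $\tilde O(B)$ for every move (Theorem 3). Here $\tilde O$ hides factors polylogarithmic in $n$. On the navigation tasks of [15], the bound is $\tilde O(n^{1/3})$ and requires no preprocessing. In comparison, D* Lite guarantees $\tilde O(n)$, and published dynamic data structures for planar graphs guarantee $\tilde O(n^{2/3})$ [7].

We then show that time $O(B^{1-\varepsilon})$ per move is impossible unless the online matrix-vector conjecture fails (Theorem 4). This lower bound uses an initial map and either nonuniform costs or cells that become blocked. In these two settings, the conjecture thus implies that the threshold is $B^{1\pm o(1)}$. We do not prove a lower bound for static unit-cost terrain.

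## 2 Our navigation tasks

The terrain is an $L\times L$ four-neighbor grid with $n=L^2$ cells, which we view as the vertices of an undirected graph. The *map* of the agent gives each edge a cost that is a positive integer or infinity. All edges of a blocked cell have infinite cost. The finite costs always sum to at most a given bound $U$ with $n\le U\le n^{O(1)}$. On *unit-cost* grids, all finite costs are one and we can take $U=2n$.

The agent is given a start cell, a goal cell and an initial map. In step $t=1,2,\dots$, it is in cell $p_t$ and makes an observation. The observation can change the map arbitrarily on edges that have an endpoint in $p_t$ or in one of its neighbors. The agent then searches and moves to a neighboring cell. We measure time on a random-access machine.

### 2.1 General approach: exact replanning

A search method is *exact* if, in every step, it selects the first action of a shortest path to the goal cell on the current map or correctly reports that there is no path.

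The navigation tasks of [15] are the special case of static unit-cost terrain and an *empty* initial map, on which all costs are one (= freespace assumption). Every exact method then moves like D* Lite, up to tie breaking, and stops after $O(n\log n)$ action executions [18]. Only the search time is at issue.

### 2.2 Finding complete paths

D* [21] and D* Lite [14] repair the previous search cell by cell. Dynamic data structures for planar graphs instead store the distances between the boundary vertices of regions. Fakcharoenphol and Rao [7] obtained time $\tilde O(n^{2/3})$ per operation in this way, and $\tilde O(n^{1/2})$ is possible if all changes are known in advance [6]. Hierarchies of boundary distances have also been used for robot exploration [19].

A square with side length $r$ has $\Theta(r^2)$ boundary distances, and an agent can cross it in $r$ moves. Rewriting these distances as the agent moves therefore costs up to $\Theta(n^{1/2})$ per move. To do better, we compress them and compute with the compressed form. Compressed min-plus products are due to Tiskin [22] and were generalized in [9]. They suffice for the acyclic graphs of string alignment [10], where a path crosses the line between two regions only once. In a maze, it can cross that line many times. Abboud et al. [2] compress the distances of undirected unit-cost planar graphs, but they start from the whole graph rather than from compressed parts.

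Abboud and Dahlgaard [1] proved conditional lower bounds for dynamic planar graphs. Their updates and queries occur at arbitrary places. Their bounds thus do not apply to an agent, which has to walk to every change and chooses its own way.

### 2.3 Bounding the search time

LRTA* [16], LSS-LRTA* [15], TBA* [3] and FRIT [20] limit the computation per move. Real-Time D* [4] combines real-time and incremental heuristic search. None of them is exact under its time limit.

## 3 Zipper search

Zipper search keeps the agent inside nested square windows and summarizes the terrain outside each of them. The agent needs many moves to leave a large window, so there is much time to prepare the next one. We are concerned with two research issues:

- The first issue is how large the summaries are. Neighboring boundary cells can be far apart in a maze, so their distances to other cells can differ greatly. We show that $\tilde O(kB)$ numbers nevertheless describe all distances among $k$ boundary cells.
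- The second issue is how to merge two summaries in about this much time. We close the seam between them recursively, like a zipper. A recursive call that handles a short part of the seam cannot afford to look at the whole boundary. We therefore replace the rest of the boundary with a few virtual terminals, and show that the size bound survives this replacement.

In every step, Zipper search does the following:

1. Record the observation.
2. Advance background jobs that summarize recently changed blocks of the grid.
3. Advance background jobs that summarize the exteriors of new windows.
4. Run Dijkstra's algorithm on the exterior of the smallest window and on blocks that tile this window. Move to a best neighboring cell.

### 3.1 Formalization of Zipper search

**Circular metrics.** Let $X$ be a cyclically ordered set of *terminals*. A *circular metric* is a symmetric function $d:X\times X\to[0,\infty]$ that is zero on the diagonal and satisfies

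$$d(p,u)+d(q,v)\ \ge\ d(p,v)+d(q,u) \tag{1}$$

whenever $p,q,u,v$ are in cyclic order, where consecutive ones may coincide. Distances between the boundary vertices of a graph drawn in a disk are circular, since crossing paths can exchange their ends. The *components* of $d$ are the classes of terminals at finite distance. No two components interleave. Conversely, finite circular metrics on non-interleaving sets together form a circular metric.

Consider one component. A *gap* is a pair $(p,p^+)$ of its consecutive terminals. Two different gaps $(p,p^+)$ and $(u,u^+)$ have the *weight* $d(p,u)+d(p^+,u^+)-d(p,u^+)-d(p^+,u)\ge0$. They form a *chord* if this weight is positive. By telescoping, the chords with one gap between $p$ and $q$ and the other between $u$ and $v$ have total weight

$$d(p,u)+d(q,v)-d(p,v)-d(q,u). \tag{2}$$

In particular, $d(p,q)$ is half the weight of the chords that separate $p$ from $q$. Conversely, every set of weighted chords defines a circular metric in this way [5]. Deleting terminals thus does not increase the number of chords.

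A *table* for $d$ stores its components and chords in a range-sum structure, and so returns any distance in time $\tilde O(1)$. Its *size* is the number of terminals plus the number of chords.

**Zipping.** Let $I=(y_1,\dots,y_m)$ be an arc of consecutive terminals, with $m$ even. To *zip* $I$, we add edges of length zero between $y_i$ and $y_{m+1-i}$ for all $i$ and take shortest-path distances. We write $d/I$ for the new distances on $X\setminus I$ and $d^*$ for those on $I$. By the triangle inequality, $d^*$ depends only on the restriction $d|I$, and

$$(d/I)(x,z)=\min\Big(d(x,z),\ \min_{y,y'\in I}\big(d(x,y)+d^*(y,y')+d(y',z)\big)\Big). \tag{3}$$

An *inner part* of $I$ is a possibly empty arc $J=(y_{i+1},\dots,y_{m-i})$. It satisfies $d/I=(d/J)/(I\setminus J)$.

**Caps.** A component $C$ of $d|I$ is *exposed* if no other component has terminals both before and after it in $I$. Let $a$ and $a'$ be its first and last terminal. The *position* and *height* of $y\in C$ are

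$$\xi(y)=\tfrac12\big(d(a,y)-d(a',y)+d(a,a')\big),\qquad \eta(y)=\tfrac12\big(d(a,y)+d(a',y)-d(a,a')\big).$$

We create a *virtual terminal* $\hat y$ for each $y$ in an exposed component. We place these terminals after $y_m$ in reverse order and write $\hat C$ for the arc of those created for $C$. The *cap* $e$ of $d|I$ agrees with $d$ on $I$ and satisfies

$$e(\hat y,\hat y')=|\xi(y)-\xi(y')|,\qquad e(\hat y,y')=|\xi(y)-\xi(y')|+\eta(y') \tag{4}$$

for $y,y'$ in the same exposed component. All other distances of virtual terminals are infinite. The following procedure computes a table for $d/I$.

```
1 procedure Zip(d, I)
2   e := the cap of d|I;
3   if |I| = 2
4     compute E := e/I directly;
5   else
6     J := the inner part of I with half of its pairs (rounded down);
7     E := Zip(Zip(e, J), I \ J);
8   return the table for d/I, computed from d and E (Lemma 2);
```

**Regions.** We extend the grid to the whole plane with edges of infinite cost. For a power of two $r$, an *$r$-block* is a closed square with side length $r$ whose corner coordinates are multiples of $r$. The *window* $W(r,t)$ is the square of $17\times17$ $r$-blocks centered on a block that contains $p_t$. In the maximum norm, its boundary is at distance between $8r$ and $9r$ from $p_t$. Its *exterior* is the complement of its interior.

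A *region* is a rectangle or the exterior of one. Its terminals are the cells on its boundary. Its *summary* consists of a table of the distances between its terminals and a list of their distances to the goal cell, both for paths within the region. To *merge* two regions that meet in a single boundary path is to compute the summary of their union from their summaries.

**Jobs.** Let $r_0$ and $r_1$ be the smallest powers of two that are at least $B$ and $L$, respectively. Summaries of $1$-blocks are updated immediately. For every power of two $r\le r_1$, the following jobs start at the end of each step $t$ divisible by $r$. They read the summaries stored at that time, and their work is spread over the next $r$ steps.

- *Block jobs* ($r\ge2$). For each $r$-block whose last change occurred in a step in $(t-3r,\,t-2r]$, merge its four sub-blocks.
- *Window job* ($r\ge r_0$). Summarize the exterior of $W(r,t)$. This is trivial for $r=r_1$, since the exterior then has no finite edges. Otherwise, let $t'$ be the largest multiple of $2r$ with $t'\le t-2r$. Start with the exterior of $W(2r,t')$ and add one row or column of $r$-blocks at a time. Each row or column is first merged into a rectangle, which then meets the current exterior along three sides.

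We set $p_t=p_1$ for $t\le0$. The results of all jobs with $t\le0$, and the initial summaries of all blocks, belong to the preprocessing.

### 3.2 Illustration of Zipper search

Let $y_1,\dots,y_4$ be the leaves of a star with unit edges. Their positions are $0,1,1,2$ and their heights are $0,1,1,0$. The virtual terminals $\hat y_1$ and $\hat y_4$ act like $y_1$ and $y_4$. The other two act like the center of the star, although the center was never stored. Zipping gives $E(\hat y_1,\hat y_4)=0$.

Now attach terminals $x$ and $z$ to $y_1$ and $y_4$ with edges of length five. Their distance drops from $12$ to $5+E(\hat y_1,\hat y_4)+5=10$. The same table $E$ serves any number of outside terminals, however they are attached, as Lemma 1 shows.

### 3.3 Analysis of Zipper search

A matrix $A$ is *Monge* if all values $A_{i,j+1}+A_{i+1,j}-A_{i,j}-A_{i+1,j+1}$ are nonnegative. Its *core* consists of the nonzero ones. By (1), the distances between two arcs of one component form a Monge matrix when suitably ordered. We use the following known results.

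First, given the cores, first rows and first columns of two Monge matrices, one can compute the same data for their min-plus product in time near-linear in the size of these data. The core of the product is at most twice as large as the two cores together, and its entries can then be read in time $\tilde O(1)$ [9, Theorems 1.1 and 1.2, Fact 4.1].

Second, consider a union of complete bipartite graphs whose nonnegative edge lengths form Monge matrices with access time $\tilde O(1)$. Dijkstra's algorithm can be run on it in time near-linear in the total number of rows and columns ([7], with the range-minimum structure of [13]). Halving each component recursively shows that it runs on any collection of summaries in time near-linear in their total number of terminals.

Third, an $N\times N$ zero-one matrix that avoids a fixed permutation pattern has $O(N)$ ones [17].

We also use three simple properties.

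**(P1)** *Every circular metric is realized by a graph in a disk with the terminals on the boundary* [12]. Join all terminals of each component by straight segments and turn the crossings into vertices. Draw the chords as straight segments in general position, and give each edge half the weight of the chords of its component that it crosses. Consequently, $d/I$ is circular, since the new edges can be drawn nested outside the disk.

**(P2)** *If $p,q,u,v$ are in cyclic order and a shortest $p$–$v$ walk comes within distance $\delta$ of a shortest $q$–$u$ walk, then (2) is at most $2\delta$.* To see this, exchange the ends of the two walks.

**(P3)** *Given the components of a circular metric and access to its distances in time $\tilde O(1)$, one can build its table in time near-linear in its size.* Binary search with (2) finds the chords at each gap. The core of a Monge matrix can be found in the same way.

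If the component of a terminal $x\notin I$ meets $I$, then it does so in an exposed component $C(x)$, since components do not interleave. Otherwise, we set $C(x)=\emptyset$. For $y\in C(x)$, let $\alpha(x,y)=d(x,y)-\eta(y)$.

**Lemma 1** *The cap $e$ is circular. With $E=e/I$, all $x,z\notin I$ satisfy*

$$(d/I)(x,z)=\min\Big(d(x,z),\ \min_{y\in C(x),\,y'\in C(z)}\big(\alpha(x,y)+E(\hat y,\hat y')+\alpha(z,y')\big)\Big). \tag{5}$$

*Proof* Consider an exposed component $C$. In $d|C$, the gap $(y,y^+)$ and the outer gap $(a',a)$ have weight $2(\xi(y^+)-\xi(y))$, so $\xi$ is nondecreasing. By (2), the chords with one gap between $a$ and $y$ and the other between $y$ and $a'$ have total weight $2\eta(y)$. Insert $\hat C$ into the outer gap, and move the outer end of the chord from $(y,y^+)$ to the gap between the virtual copies of $y$ and $y^+$. The resulting chords define exactly the distances (4). The components of $e$ do not interleave, so $e$ is circular.

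Now let $C=C(x)$. By (1), as $y$ runs through $C$,

$$\begin{aligned}\alpha(x,y)-\xi(y)&=d(x,y)-d(a,y)&&\text{is nonincreasing,}\\ \alpha(x,y)+\xi(y)&=d(x,y)-d(a',y)+d(a,a')&&\text{is nondecreasing.}\end{aligned} \tag{6}$$

Thus $|\alpha(x,y)-\alpha(x,y')|\le|\xi(y)-\xi(y')|$, which implies

$$d(x,y')=\min_{y\in C}\big(\alpha(x,y)+e(\hat y,y')\big).$$

Substitute this identity for $x$ and for $z$ into (3), and compare with (3) for $e$. We obtain (5), except that (5) has the additional terms $\alpha(x,y)+|\xi(y)-\xi(y')|+\alpha(z,y')$ if $C(x)=C(z)$. Assume without loss of generality that $a,a',z,x$ are in cyclic order. For all $y,y'\in C$, (6) and (1) give

$$\alpha(x,y)+\xi(y')-\xi(y)+\alpha(z,y')\ \ge\ d(x,a')-d(a,a')+d(z,a)\ \ge\ d(x,z). \tag{7}$$

The additional terms therefore do not change the minimum. □

**Lemma 2** *The table for $d/I$ can be computed from those for $d$ and $E$ in time near-linear in the sizes of the three tables.*

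The matrix $E$ is not Monge. We replace its lower triangle with signed differences, as is done for string alignment [22]. Inequality (7) makes this replacement harmless.

*Proof* By (5), two terminals lie in the same component of $d/I$ exactly if they lie in the same component of $d$ or their arcs $\hat C$ lie in the same component of $E$. By (P3), it remains to provide fast access to (5).

Fix a component of $E$, say $\hat C_1\cup\dots\cup\hat C_c$, where $C_1,\dots,C_c$ appear in this order in $I$. Keep only the components of $d$ that contain these sets. Let $\mu$ be the largest finite distance in $d$ and $E$. Join the last terminal of each $C_i$ to the first terminal of $C_{i+1}$ by a link of length $6\mu$. The resulting finite metric $\bar d$ is circular, with at most one chord for each old chord and each link. Compute $\xi$, $\eta$ and $\alpha$ from $\bar d$. This leaves the heights unchanged and shifts the positions in each $C_i$ by a constant. Positions in different sets now differ by at least $6\mu$.

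Number the terminals of $C_1\cup\dots\cup C_c$ as $y_1,y_2,\dots$ and define

$$F(i,j)=\begin{cases}E(\hat y_i,\hat y_j)& i\le j,\\ \xi(y_j)-\xi(y_i)& i>j.\end{cases}$$

Consider $F(i,j)+F(i+1,j+1)-F(i,j+1)-F(i+1,j)$. For $i<j$, it is the weight of two gaps of $E$. For $i=j$, it is $\xi(y_{i+1})-\xi(y_i)-E(\hat y_i,\hat y_{i+1})\ge0$. For $i>j$, it is zero. Hence $F$ is Monge once its columns are reversed, and its core is no larger than the size of this component of $E$.

Order the terminals outside $I$ starting next to $y_1$. Then $\alpha$ is Monge, and its core consists of chords of $\bar d$. The same holds for its transpose with both orders reversed. Two min-plus products thus provide, in near-linear time, fast access to

$$\Phi(x,z)=\min_{i,j}\big(\alpha(x,y_i)+F(i,j)+\alpha(z,y_j)\big).$$

We claim that $(d/I)(x,z)=\min(d(x,z),\Phi(x,z))$ if $x$ precedes $z$. Note that $(d/I)(x,z)\le3\mu$ by (5). We distinguish three kinds of terms.

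Case 1: $i>j$. By (7) for $\bar d$, the term is at least $\bar d(x,z)$, which either equals $d(x,z)$ or is at least $6\mu$. The corresponding term of (5), if there is one, is no smaller. Both can be dropped.

Case 2: $i\le j$, and $y_i\notin C(x)$ or $y_j\notin C(z)$. The term is at least $6\mu-2\mu$ and can be dropped.

Case 3: All remaining terms are the same in $\Phi$ and in (5). □

Call a circular metric *real* if it gives the distances between some vertices of a graph whose edge lengths are nonnegative integers that sum to at most $2U$.

**Theorem 1** *Let $D$ be a real circular metric, or let $D=e/J$, where $e$ is the cap of a real circular metric on $I$ and $J$ is an inner part of $I$. If $D$ has $k$ terminals, then it has $O(k\,U^{1/3}\log^2k)$ chords.*

The idea is that many chords force many disjoint shortest paths, one of which must be short. A short path cannot cross two paths that are far apart. The connections to virtual terminals need separate treatment, because their lengths do not count toward $U$.

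*Proof* A real metric is a restriction of its own cap, so it suffices to consider $D=e/J$, where $J$ may be empty. We work in one component of $D$. All chord weights are multiples of $1/2$. Let $\sigma=\lceil U^{1/3}\rceil$.

Let $G$ realize $e$ in a disk, and let $H$ be a graph which shows that $e|I$ is real. Obtain $G'$ and $H'$ by adding the zero-length edges for $J$. Both graphs have the same distances $d^*$ on $I$, and the terminals of $D$ lie on the outer face of $G'$.

*Routes.* The *foot* of a virtual terminal $\hat y$ is $f(\hat y)=y$, and its *stem* is a shortest path from $\hat y$ to $y$ in $G$. A terminal in $I$ is its own foot and has a trivial stem. Call a pair $(x,z)$ *direct* if

$$D(x,z)=e(x,f(x))+d^*(f(x),f(z))+e(f(z),z).$$

Its *route* consists of the two stems and a *trunk*, which is a shortest path between the feet in $G'$. The route is a shortest walk. By (3) and (4), any two terminals $x$ and $z$ are joined by a shortest walk of one of two forms. It either passes through consecutive virtual terminals all the way from $x$ to $z$. Or it passes through consecutive virtual terminals from $x$ to some $x'$, follows the route of a direct pair $(x',z')$, and continues in the same manner from $z'$ to $z$. Here $x'=x$ and $z'=z$ are allowed.

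*Tiles.* Take two disjoint arcs with at most $m$ gaps each, where $m$ is a power of two. Number their terminals so that $(x,z)$ and $(x',z')$ do not cross if $x<x'$ and $z<z'$. The chords between the arcs are entries of an $m\times m$ matrix. For each power of two $s\le m$, divide this matrix into $s\times s$ tiles. A tile is *rich* if it contains more than $8\sigma s$ chords. A rich tile has $s>8\sigma$ and thus total weight greater than $32\sigma^2$.

*Each rich tile has a short trunk.* One of its $2s-1$ diagonals contains $\lambda>4\sigma$ chords. For $i<\lambda$, let $x_i$ and $z_i$ be the terminals just after the two gaps of the $i$th one. There is a chord between any two of the pairs $(x_i,z_i)$. By (P2), their shortest walks are at positive distance from each other.

For $2\le i\le\lambda-2$, the walk for $(x_i,z_i)$ therefore avoids $x_{i\pm1}$ and $z_{i\pm1}$. It must have the second form and yields a direct pair with

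$$x_{i-1}<x_i'<x_{i+1},\qquad z_{i-1}<z_i'<z_{i+1}.$$

The even values of $i$ give at least $\sigma$ direct pairs, with a chord between any two of them. Join the feet of each pair by a shortest path in $H'$. These paths are disjoint, since otherwise exchanging ends would give $D(x_i',z_j')+D(x_j',z_i')\le D(x_i',z_i')+D(x_j',z_j')$, contrary to (2). One of them thus has length at most $2U/\sigma\le2\sigma^2$, and so does the trunk of its pair. We call the route of this pair the *representative* of the tile.

*Representatives meet only on trunks.* Consider two rich tiles with no common rows or columns. Suppose that their representatives meet on the stems of two virtual terminals $\hat y$ and $\hat y'$, where, say, $\hat y=x_i'$. Exchanging ends in $G$ gives

$$e(\hat y,y')+e(\hat y',y)\le\eta(y)+\eta(y').$$

By (4), $y$ and $y'$ then lie in the same component and have the same position. Hence all virtual terminals from $\hat y$ to $\hat y'$ are at distance zero from $\hat y$. They include $x_{i-1}$ or $x_{i+1}$, because $\hat y'$ belongs to the other tile. This is a contradiction. Every common vertex of the two representatives thus lies on at least one of their trunks.

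*A forbidden pattern.* Suppose that there are rich tiles $A_1,\dots,A_5$ and $A_1',\dots,A_5'$ of the same size such that each sequence increases strictly in both rows and columns, and every $A_i$ has smaller rows and larger columns than every $A_j'$. The endpoints of the representatives of $A_i$ and $A'_j$ interleave on the outer face, so these routes meet.

Restrict $i$ and $j$ to $\{1,3,5\}$. This gives nine meetings, each on one of six trunks. Some trunk therefore meets two representatives from the other sequence. These two are within distance $2\sigma^2$ of each other. By (P2), the chords between them weigh at most $4\sigma^2$. But a rich tile lies between them, which is a contradiction.

*Counting.* The rich tiles with side length $s$ thus avoid a fixed permutation pattern, so there are $O(m/s)$ of them [17]. Every chord lies in a maximal tile that is not rich. Such a tile is the whole matrix or a quarter of a rich tile. There are thus $O(m/s)$ of them with side length $s$, each with at most $8\sigma s$ chords. Summing over $s$ gives $O(m\sigma\log m)$ chords between the two arcs. Halving the cycle of gaps recursively proves the theorem. □

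**Theorem 2** *Two regions that meet in a single boundary path and have $k$ terminals in total can be merged in time $\tilde O(k\min(k,U^{1/3}))$.*

*Proof* Let $d$ be the metric of their disjoint union, which is real. Let $v_1,\dots,v_p$ be the common path, and let $I$ consist of $v_1,\dots,v_p$ in the first region followed by $v_p,\dots,v_1$ in the second. Keep additional copies of $v_1$ and $v_p$ outside $I$. Then $d/I$ is the desired metric, which is also real.

In every call of Zip, the restriction of the first argument to the arc is real, because adding edges of length zero does not change the total length. Both metrics passed to the recursive calls, and both results, therefore have the form $e/J$ of Theorem 1. They have at most $2m$ terminals if the current arc has $m$. Their sizes are thus $\tilde O(m\min(m,U^{1/3}))$.

By Lemma 2 and (P3), Lines 2–7 take time $\tilde O(m\min(m,U^{1/3}))$, plus the time for Lines 2–7 of two calls whose arcs split $I$ about evenly. The recursion has logarithmic depth, and the arcs at each depth have total length at most $k$. Line 8 of the outermost call obeys the claimed bound as well. One run of Dijkstra's algorithm on the two summaries yields the distances to the goal cell. □

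**Theorem 3** *On the navigation tasks of Section 2, Zipper search is exact and needs time $\tilde O(B)$ in every step. Its preprocessing takes time $\tilde O(n)$ and can be omitted if the initial map is empty.*

The bound holds in the worst case and allows costs both to increase and to decrease. Zipper search computes the goal distances of all neighboring cells, so the agent can break ties among them in any way.

*Proof* We first show that the stored summary of an $r$-block is correct whenever the block has not changed during the last $4r$ steps. We use induction on $r$. Suppose that the last change occurred in step $\tau$. A job for the block starts at the multiple $t$ of $r$ in $[\tau+2r,\tau+3r)$. Its sub-blocks have then been unchanged for $2r$ steps, so their summaries are correct. The job ends before step $\tau+4r$.

All distances in the rest of this paragraph are in the maximum norm. Changes occur within distance two of the agent. In step $t$, the summary of every $r$-block at distance at least $7r$ from $p_t$ is therefore correct. Now consider the window job for $W(r,t)$, by downward induction on $r$. The job for $W(2r,t')$ has finished, since $t'+2r\le t$. Because $t-t'<4r$, its exterior has not changed. Moreover, $W(r,t)$ lies in its interior, since $9r+4r<16r$. The $O(1)$ blocks between the two windows are at distance at least $8r$ from $p_t$. The job is thus correct.

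To choose the move in step $t$, take the most recently finished window for $r_0$. It is less than $2r_0$ steps old, so the summary of its exterior is still correct. Start with its $r_0$-blocks, and split every $r$-block with $r>1$ that is closer than $7r$ to $p_t$ in the maximum norm. This tiles the window with $O(1)$ blocks of each size, all with correct summaries. Together with the exterior, they have $O(r_0)$ terminals, which include the neighbors of $p_t$. Every path to the goal cell from a terminal decomposes into paths within these regions. Dijkstra's algorithm thus finds the exact goal distances in time $\tilde O(B)$.

For each $r$, there are $O(1)$ jobs at any time. Each performs $O(1)$ merges with $O(r)$ terminals and has $r$ steps for them. By Theorem 2, it needs time $\tilde O(B)$ per step. There are $O(\log n)$ values of $r$.

The preprocessing summarizes the blocks that meet the grid from the bottom up, and the initial exteriors from the top down. By Theorem 2, this takes time $\tilde O(n)$ for each $r$. Blocks outside the grid have trivial summaries. If the initial map is empty, then every initial distance is a rectilinear distance in a rectangle from which at most one rectangle has been removed. Such a distance can be computed in constant time. Dijkstra's algorithm can use these values directly, and a job can build the tables that it needs in time $\tilde O(rB)$ by (P3) and Theorem 1. □

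## 4 Lower bounds for exact search methods

In the online matrix-vector problem, one is given a Boolean $b\times b$ matrix $M$ and then $b$ Boolean vectors $v$. One has to output each Boolean product $Mv$ before seeing the next vector. The OMv conjecture states that this takes total time $b^{3-o(1)}$. It implies the same bound after any polynomial preprocessing of $M$ [11, Theorem 2.2].

**Theorem 4** *Assume the OMv conjecture, and fix $\varepsilon>0$ and $\gamma\ge1$. No deterministic exact search method with polynomial preprocessing of a given initial map needs only time*

*(a) $O(B^{1-\varepsilon})$ in every step in static terrain with $U=n^\gamma$, or*

*(b) $O(n^{1/3-\varepsilon})$ in every step on unit-cost grids whose cells can become blocked.*

*This holds even if costs only increase and the agent observes only the blockage status of its neighbors and the costs of the edges at its own cell.*

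We encode $M$ in two lattices whose leading terms cancel. This idea is due to Abboud and Dahlgaard [1], who build on Gavoille et al. [8]. The new difficulty is that each entry of $Mv$ is a distance between two far-apart places, and an agent that walks between them gains enough time to compute it. We instead select both places with two binary trees whose levels the agent crosses one after the other. The walks for different entries then share almost all of their moves.

**Lattices.** Let $b=2^m$ and $K=4b$. A lattice has vertices $(x,y)$ for $0\le x,y\le b$, where $x$ grows westward and $y$ northward. It stores bits $\beta(x,y)$, with $\beta(0,y)=0$. The vertical edges of columns $x\ge1$ cost $K$. For $y\ge1$, the edge from $(x-1,y)$ to $(x,y)$ costs $K-2y-\beta(x,y)+\beta(x-1,y)$.

**Lemma 3** *For $x,j\ge1$, the distance from the row end $(0,j)$ to the column end $(x,0)$ is $K(x+j)-2xj-\beta(x,j)$.*

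*Proof* The path that turns at $(x,j)$ has this length. Horizontal costs are positive and nonincreasing in $y$. A path whose highest row is $y\ge j$ thus costs at least $K(2y-j)+Kx-2xy-\beta(x,y)$. This expression is smallest for $y=j$. □

**Terrain.** The start and goal cells are the west and east ends of a straight corridor, the *track*. Other corridors, called *wires*, attach to the track at evenly spaced cells, called *posts*. From west to east, the posts form groups $P,V,Q_m,Q_{m-1},\dots,Q_0$. Groups $P$ and $V$ have $b$ posts each, and $Q_\ell$ has $2\cdot2^\ell$ posts. The goal cell is the east post of $Q_0$. Every post has one wire on each side of the track.

- The first lattice lies north of $V$ and stores $\beta(x,j)=M_{j,x}$. Its column ends are wired to $V$. Its $j$th row end is wired to the $j$th post of $Q_m$.
- The second lattice lies north of $P$, farther north than the first, and stores zeros. Its column ends are wired to $P$. Its $j$th row end is wired to the $(b+j)$th post of $Q_m$.
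- South of the track, nested wires join $P$ and $V$. They connect column $x$ of the first lattice to column $b+1-x$ of the second.
- For $\ell=m,\dots,1$, on the still unused side of $Q_\ell$, its posts are wired in adjacent pairs to junctions. Nested wires lead from the junctions to $Q_{\ell-1}$. This creates two binary trees with roots in $Q_0$, one for the rows of each lattice.
- A *reference wire* joins the two posts of $Q_0$ on their unused side.

No two wires cross. All other cells are blocked on the initial map.

Every wire other than the reference wire has length $\Lambda=100b^2$, except that the wire at the $j$th row end of the first lattice is longer by $(2K-2b-2)(b-j)$. Consider the path from one root to the other that uses the $j$th leaf of both trees and column $x$ of the first lattice. By Lemma 3, the two lattices contribute

$$K(b+1)+(2K-2b-2)j-M_{j,x}.$$

The whole path thus has length $R-M_{j,x}$, where $R=\Theta(b^2\log b)$ depends on neither $j$ nor $x$. A path that switches between the lattices more than once has length greater than $R$, since it uses at least six additional wires and saves at most $16b^2$ in the lattices. Finally, we multiply all lattice and wire costs by four and give the reference wire length $4R-2$.

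**Observations.** Fix a vector $v$ and an index $j$. As the agent moves east, it observes the following blocked cells.

- At the post of $V$ for column $x$, the first cell of the north wire is blocked if $v_x=0$.
- In each tree, the posts of $Q_\ell$ correspond to the $\ell$-bit prefixes of the leaf numbers $0,\dots,b-1$. The first cell of the wire toward the root is blocked if the last bit of the prefix differs from the $\ell$th bit of $j-1$.
- At the west post of $Q_0$, the next cell of the track is blocked.

Only the $j$th leaf of each tree then remains connected to its root within the tree, and the other branches are dead ends. Sections 4.1 and 4.2 ensure two conditions:

- **(C1)** Before the last observation, the track is the unique shortest path on the map.
- **(C2)** After it, no shortest path uses the track between two posts.

*Proof of Theorem 4* By (C1), an exact agent walks to the west post of $Q_0$. By (C2), it then chooses between the reference wire, of length $4R-2$, and the trees. The best path through the trees has length $4R-4$ if $(Mv)_j=1$ and at least $4R$ otherwise. The next move of the agent thus reveals $(Mv)_j$.

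We preprocess the initial map, which depends only on $M$. For each vector $v$, we simulate the agent across $P$ and $V$ once. We then enumerate the bits of $j-1$ depth-first, in the order in which the agent meets their groups. To backtrack, we undo the logged memory writes of the search method, at no more than the cost of making them.

Group $Q_\ell$ has $2^{\ell+1}$ posts and is crossed at most $2^{m-\ell+1}$ times. Posts will be $O(\log b)$ cells apart, so all entries of $Mv$ together take $O(b\log^2b)$ steps. In both cases below, $B=\tilde O(b)$. A method with time $O(B^{1-\varepsilon})$ per step would thus handle all $b$ vectors in time $\tilde O(b^{3-\varepsilon})$, contradicting the conjecture. It remains to ensure (C1) and (C2) on grids of the required size.

### 4.1 Static terrain with nonuniform costs

Place the posts $\lceil4R/\Lambda\rceil+4=O(\log b)$ cells apart. Each track edge costs one on the initial map but $\Lambda$ in the terrain. The agent discovers this when it reaches the edge.

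The remaining track therefore costs at most $\Lambda+O(b\log b)$ on the map. Every other path to the goal cell contains a whole wire and costs at least $4\Lambda$. This proves (C1) for large $b$. A traversed section between two posts costs more than $4R$, which proves (C2).

The terrain fits into a square with side length $O(b\log b)$. There are $O(b^2)$ lattice edges of cost $O(b)$, $O(b)$ ordinary wires of cost $O(b^2)$, one reference wire, and $O(b\log b)$ track edges of cost $O(b^2)$. The total cost is $O(b^3\log b)$. We can thus choose $n$ so that $\min(n^{\gamma/3},n^{1/2})=\Theta(b\log b)$. This proves (a).

### 4.2 Unit-cost terrain that changes

Place the posts four cells apart. The middle cell between two posts becomes blocked just after the agent has left it, which proves (C2). The track has length $O(b)$, which proves (C1).

We need to realize the costs with unit edges without stretching the track. First draw the terrain in a square with side length $O(b)$ so that every wire of cost $w$ has $\Theta(w/b)$ edges. To this end, let every wire leave its posts with a straight piece of length $b$, and fold the reference wire into the free area to the east. Then scale the drawings north and south of the track by an even factor $\kappa=\Theta(\sqrt b)$.

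On each side of the track, insert a strip of even height $O(b)$ that connects the posts to their scaled positions. If there are $N$ posts, then the $i$th one is at abscissa $4i$. Its corridor leads $2(N-i)+2$ cells away from the track, then east to abscissa $4\kappa i$, and then away from the track again. These corridors do not touch. Their lengths are even and $O(b^{3/2})$, and we deduct them from the costs of their wires.

Distribute the remaining cost of each wire over its scaled edges in nearly equal even amounts. Every scaled edge now has an even cost $\Theta(b)$. If the constant in $\kappa$ is large enough, then the edge can be replaced with a zigzag corridor of exactly this length in a private box with side length $\Theta(\kappa)$. The resulting grid has side length $O(b^{3/2})$, so $n=O(b^3)$. This proves (b). □

## 5 Conclusions

In this article, we studied the time limit per move under which an agent on a grid can still follow complete shortest paths. We developed Zipper search, which merges compressed boundary distances in time near-linear in a cube-root bound on their size. We also showed that observations next to an exact agent can make it solve the online matrix-vector problem. Table 1 summarizes the results.

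**Table 1** Worst-case search time per move of exact search methods. The lower bounds assume the OMv conjecture and a given initial map.

| Terrain | Zipper search | Lower bound |
|---|---|---|
| Static, integer costs with sum at most $U=n^\gamma$ | $\tilde O(\min(U^{1/3},n^{1/2}))$ | $\min(U^{1/3},n^{1/2})^{1-o(1)}$ |
| Unit costs, cells can become blocked | $\tilde O(n^{1/3})$ | $n^{1/3-o(1)}$ |
| Static, unit costs | $\tilde O(n^{1/3})$ | open |

In the first two settings, the conjecture implies that the choice between bounded search time and complete shortest paths is inherent in the navigation task. Our reduction does not extend to the third setting, because the cells that the agent has visited remain a cheap connection between the wires. The exponent there could be smaller than $1/3$. Our results are asymptotic, and the constants in our analysis are large. We have not implemented Zipper search, and it is future work to compare it experimentally with D* Lite.
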